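\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Proof of the Batch-to-Online Transformation\\ under Random-Order Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the batch-to-online theorem of Dong and Yoshida. The theorem turns an offline $(1+\epsilon)$-approximation algorithm with average sensitivity $\beta$ into an online algorithm with $\epsilon$-approximate regret $O(\sum_{t=1}^n\beta(t)+1)$ in the random-order model. The existing proof bounds a generalization gap, using the sensitivity assumption twice, and then bounds a weighted sum of prefix optima. Ours needs neither bound. It is a four-line calculation that uses one symmetry of the random order and each assumption once. It yields the regret bound $\sum_{t=1}^n\beta(t)$, which halves the leading constant, and we show that this constant is optimal among all online algorithms.
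\end{abstract}

\section{Introduction}

Online learning in the random-order model sits between learning from independent samples and learning against a worst-case sequence \citep{garber2020online,sherman2021optimal}. An adversary selects the data, and the data are then shuffled before the learner sees them. Successive points are dependent, so guarantees for independent samples need not carry over.

\citet{dong2023batch} proved a general reduction for this model. If an offline approximation algorithm has low average sensitivity, meaning that its output distribution barely moves when a random input point is deleted, then rerunning it on the past data in every round has low approximate regret. They applied the reduction to clustering, low-rank matrix approximation, and regression. Their proof shows that each solution generalizes: its loss on the next point is close to its own average loss on the earlier points.

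In this work, we prove the reduction without a generalization bound. We charge the loss in round $t$ to the training loss of the \emph{next} solution, which has already seen the $t$-th point. Viewed from that solution, the learner's input is obtained by deleting a random point, and the learner is tested on the deleted point. Average sensitivity applies to this situation as it stands, and the approximation guarantee then compares the loss directly with the best parameter in hindsight. The algorithm and the assumptions are unchanged.

The shorter argument also gives a better bound, $\sum_{t\le n}\beta(t)$ in place of $1+2\sum_{t<n}\beta(t)$. The proof is in Section~\ref{sec:framework}. Section~\ref{sec:max}, which the proof does not depend on, shows that the new constant is optimal.

\section{Related Works}

\paragraph{Average sensitivity and the batch-to-online transformation}
Average sensitivity is due to \citet{varma2021average}. \citet{yoshida2022average} studied its total variation form for clustering. They used the correspondence between a random arrival and a random deletion to bound how often an online solution changes, and we use the same correspondence to bound the loss. The theorem and the algorithm treated here are those of \citet[Theorem~4.1]{dong2023batch}. The closest later work is \citet{sakaue2026average}, who let the accuracy depend on the data and obtain small-loss regret bounds. Their regret decomposition (Proposition~3.1) keeps the original outline, with a factor of $2$ on the sensitivity and a separate bound on the prefix optima (Lemma~2.1). Remarks~\ref{rem:compare} and~\ref{rem:varying} compare our proof with these two works.

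\paragraph{Online learning under the random-order model}
\citet{garber2020online} initiated the study of online convex optimization in this model. \citet{sherman2021optimal} improved their rates by relating replace-one stability to generalization under sampling without replacement, adapting arguments for independent samples \citep{bousquet2002stability,shalev2010learnability}. \citet{bernasconi2025online} gave a template for transferring stochastic algorithms to random order.

\paragraph{Leave-one-out arguments and backwards analysis}
The ingredients of our proof are classical. That the expected loss on the last point equals the expected leave-one-out loss is the permutation argument of learning theory \citep[see, e.g.,][]{haussler1994predicting}, known in computational geometry as backwards analysis \citep{seidel1993backwards}. For independent samples, it has been combined with bounds on the leave-one-out loss in terms of the best loss on the full sample \citep{forster2002relative,zhang2003leave}. \citet{adenali2023optimal} apply it to the prefixes of a random permutation, and \citet{kesselheim2013optimal} use the fact that the latest arrival carries, in expectation, a $1/t$ share of an offline solution for the prefix. Comparing a learner with a copy that is one step ahead is the be-the-leader idea \citep{kalai2005efficient}. Our contribution is the observation that these ideas prove the reduction directly and with the optimal constant.

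\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. For a sequence $Y=(y_1,\ldots,y_t)$, the sequence $Y^{(i)}$ is $Y$ with its $i$-th entry removed and the other entries kept in order. The setting below is that of \citet{dong2023batch}.

\subsection{Offline Learning}
A problem consists of an input space $\mathcal{X}$, a parameter space $\Theta$, and a loss $\ell:\Theta\times\mathcal{X}\to[0,1]$, measurable in its first argument. For a distribution $P$ on $\Theta$, we put $\ell(P,x):=\E_{\theta\sim P}\,\ell(\theta,x)$. For $Y\in\mathcal{X}^t$, we put $\OPT(Y):=\min_{\theta\in\Theta}\sum_{i=1}^t\ell(\theta,y_i)$.

We denote by $\A(Y)$ the output distribution of an offline algorithm $\A$ on input $Y$. It may depend on the order of $Y$. For $\epsilon\ge0$, the algorithm is \emph{$(1+\epsilon)$-approximate} if its expected total loss on every input $Y$ is at most $(1+\epsilon)\OPT(Y)$. Equivalently,
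\begin{equation}\label{eq:approx}
\frac1t\sum_{i=1}^t\ell(\A(Y),y_i)\le(1+\epsilon)\cdot\frac1t\sum_{i=1}^t\ell(\theta,y_i)
\qquad\text{for all } t\ge1,\ Y\in\mathcal{X}^t,\ \theta\in\Theta.
\end{equation}

\subsection{Online Learning with Random-Order Model}
An adversary fixes $n$ points of $\mathcal{X}$, with repetitions allowed. A uniformly random permutation arranges them as $x_1,\ldots,x_n$. Let $X_t:=(x_1,\ldots,x_t)$. In round $t$, the learner chooses $\theta_t$ having seen only $X_{t-1}$, and pays $\ell(\theta_t,x_t)$.

\begin{defn}[$\epsilon$-approximate regret]
With the expectation taken over the permutation and the learner's randomness,
\[
\Regret_\epsilon(n):=\E\left[\sum_{t=1}^n\ell(\theta_t,x_t)\right]-(1+\epsilon)\,\OPT(X_n).
\]
The value $\OPT(X_n)$ is the same for every permutation.
\end{defn}

\subsection{Average sensitivity}
The total variation distance is $\TV(P,Q):=\sup_B|P(B)-Q(B)|$, where $B$ ranges over the measurable subsets of $\Theta$. As losses lie in $[0,1]$, every $x\in\mathcal{X}$ satisfies
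\begin{equation}\label{eq:tv}
\ell(Q,x)-\ell(P,x)=\int_0^1\bigl(Q\{\theta:\ell(\theta,x)>u\}-P\{\theta:\ell(\theta,x)>u\}\bigr)\,du\le\TV(P,Q).
\end{equation}

\begin{defn}[Average sensitivity \citep{varma2021average,yoshida2022average}]
An algorithm $\A$ has average sensitivity at most $\beta:\mathbb{Z}_+\to\mathbb{R}_+$ if
\begin{equation}\label{eq:sens}
\frac1t\sum_{i=1}^t\TV\bigl(\A(Y),\A(Y^{(i)})\bigr)\le\beta(t)
\qquad\text{for all } t\ge1,\ Y\in\mathcal{X}^t.
\end{equation}
\end{defn}

\section{Batch-to-Online Transformation in the Random-Order Model}\label{sec:framework}

We prove the following explicit form of Theorem~4.1 of \citet{dong2023batch}.

\begin{thm}\label{thm:regret}
Suppose that a possibly randomized offline algorithm $\A$ is $(1+\epsilon)$-approximate and has average sensitivity at most $\beta$. Then, in the random-order model, Algorithm~\ref{alg:reduction} satisfies
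\[
\Regret_\epsilon(n)\le\sum_{t=1}^n\beta(t).
\]
\end{thm}

Algorithm~\ref{alg:reduction} is their conversion, which reruns $\A$ in every round.\footnote{As in the original, both the algorithm and \eqref{eq:sens} refer to $\A$ on the empty input when $t=1$. If $\A$ is left undefined there, play any $\theta_1$ and bound its loss by $1$. This replaces $\beta(1)$ by $1$ in the theorem, so the bound is still $O(\sum_{t}\beta(t)+1)$.}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwInput{Offline algorithm $\A$.}
\For{$t=1,\ldots,n$}{
Play $\theta_t\sim\A(X_{t-1})$, using fresh randomness.\;
Observe $x_t$ and pay $\ell(\theta_t,x_t)$.\;
}
\caption{The conversion of Dong and Yoshida}\label{alg:reduction}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Before the points are permuted, fix a parameter $\theta^*$ that minimizes their total loss. Fix $t\in[n]$, and draw $i$ uniformly from $[t]$, independently of the permutation. Moving the $i$-th point to position $t$ keeps the order uniformly random, so
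\begin{equation}\label{eq:sym}
(X_{t-1},x_t)\quad\text{and}\quad(X_t^{(i)},x_i)\quad\text{have the same distribution.}
\end{equation}
Hence the expected loss in round $t$ is
\begin{align*}
\E\,\ell(\A(X_{t-1}),x_t)
&=\E\,\ell(\A(X_t^{(i)}),x_i) &&\text{by \eqref{eq:sym}}\\
&\le\E\,\ell(\A(X_t),x_i)+\beta(t) &&\text{by \eqref{eq:tv} and \eqref{eq:sens}}\\
&\le(1+\epsilon)\,\E\,\ell(\theta^*,x_i)+\beta(t) &&\text{by \eqref{eq:approx}}\\
&=(1+\epsilon)\,\E\,\ell(\theta^*,x_t)+\beta(t) &&\text{by \eqref{eq:sym}.}
\end{align*}
In both inequalities we condition on $X_t=Y$, so that the expectation is the average over $i\in[t]$. Summing over $t$ proves the theorem, because $\sum_{t=1}^n\ell(\theta^*,x_t)=\OPT(X_n)$.
\end{proof}

\begin{rem}\label{rem:compare}
The proof of \citet{dong2023batch} rests on two intermediate bounds:
\begin{equation}\label{eq:old}
\E\left[\ell(\A(X_t),x_{t+1})-\frac1t\sum_{i=1}^t\ell(\A(X_t),x_i)\right]\le2\beta(t),
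\qquad
\E\left[\sum_{t=1}^n\frac{\OPT(X_t)}{t}\right]\le\OPT(X_n).
\end{equation}
For the first, they delete $x_i$ from the input (their Lemma~4.2), exchange the test point $x_i$ for $x_{t+1}$, and put $x_i$ back into the input. The deletion and the reinsertion each cost $\beta(t)$. For the second, they rearrange a harmonic double sum.

Our first inequality is the deletion step. By \eqref{eq:sym}, the leave-one-out loss that it bounds is already the loss of round $t$, so the point $x_{t+1}$ and the reinsertion are not needed. The prefix optima do not appear either, since \eqref{eq:approx} is applied with $\theta=\theta^*$. The saving of a factor of $2$ comes from this change of route: the first bound in \eqref{eq:old} can hold with equality (Appendix~\ref{app:framework}).
\end{rem}

\begin{rem}\label{rem:varying}
The same four lines allow guarantees that depend on the input. For any $\A$ and $Y\in\mathcal{X}^t$, let $s(Y)$ be the left-hand side of \eqref{eq:sens}, and let $\gamma(Y):=\sum_{i=1}^t\ell(\A(Y),y_i)-\OPT(Y)$. Keeping these quantities in the two inequalities gives
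\[
\Regret_0(n)\le\sum_{t=1}^n\E\left[\frac{\gamma(X_t)}{t}+s(X_t)\right].
\]
\citet{sakaue2026average} use $\A(Y)=\A_{\epsilon(Y)}(Y)$, where $\{\A_\epsilon\}$ is a family of approximation algorithms and $\epsilon(Y)$ is an accuracy chosen from the input. Splitting each term of $s(Y)$ by the triangle inequality through $\A_{\epsilon(Y)}(Y^{(i)})$ recovers their Proposition~3.1, with its sensitivity and parameter-change terms halved.
\end{rem}

\section{Optimality via Online Maximum Prediction}\label{sec:max}

In this section, we show that no online algorithm can improve the leading constant of Theorem~\ref{thm:regret}.

\subsection{Problem setup}
Let $\mathcal{X}=\Theta=\{1,2,\ldots\}$, and let $\ell(\theta,x)$ be $1$ if $\theta<x$ and $0$ otherwise. In each round, the learner thus tries to name an upper bound on the next number. Every input $Y$ has $\OPT(Y)=0$.

\subsection{Method and results}
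Let $\A$ return the largest entry of its input, or $1$ if the input is empty. It has zero loss, so it is $(1+\epsilon)$-approximate for every $\epsilon\ge0$. On an input of length $t$, at most one of the $t$ deletions changes its output, so \eqref{eq:sens} holds with $\beta(t)=1/t$. Theorem~\ref{thm:regret} therefore bounds the regret by $\sum_{t=1}^n1/t$.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $\epsilon\ge0$, and $\delta\in(0,1)$. For every possibly randomized online algorithm for this problem, there is a set of $n$ points on which, in the random-order model,
\[
\Regret_\epsilon(n)\ge(1-\delta)\sum_{t=1}^n\frac1t.
\]
\end{thm}

The proof, in Appendix~\ref{app:max}, is the classical count of records in a random permutation, applied to rapidly growing numbers.

\begin{rem}
The harmonic series diverges. Hence no general reduction under the assumptions of Theorem~\ref{thm:regret} can guarantee $\Regret_\epsilon(n)\le c\sum_{t=1}^n\beta(t)+O(1)$ for a constant $c<1$.
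\end{rem}

\section{Conclusion}
We proved the batch-to-online theorem of Dong and Yoshida by comparing each round with the offline solution that includes that round's point. One symmetry and one use of each assumption suffice, and the resulting constant is optimal. The proof can replace the original wherever the reduction is used. Bounding the average sensitivity of particular offline algorithms is a separate task, which we have not revisited.

\appendix

\section{Example for Section~\ref{sec:framework}}\label{app:framework}

We show that the first bound in \eqref{eq:old} can be an equality for any odd $t$, as stated in Remark~\ref{rem:compare}. Let $\mathcal{X}=\Theta=\{0,1\}$ and $\ell(\theta,x)=|\theta-x|$. Let $\A$ return the majority bit, breaking ties with a fair coin. This algorithm is an exact minimizer.

On an input of odd length $t$, a deletion changes the output distribution only if the majority leads by one and a majority bit is deleted. There are then $(t+1)/2$ such deletions, and each moves the output by $1/2$ in total variation. So we may take $\beta(t)=(t+1)/(4t)$.

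Now let $n=t+1$, and let the data contain equally many zeros and ones. In every order, $x_{t+1}$ is the minority bit of $X_t$. Thus $\A(X_t)$ has loss $1$ on $x_{t+1}$ and average loss $(t-1)/(2t)$ on $X_t$. The difference is $(t+1)/(2t)=2\beta(t)$.

\section{Proof for Section~\ref{sec:max}}\label{app:max}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the online algorithm, which may know $n$. For a history $Y$ of length less than $n$, let $P_Y$ be the distribution of the parameter it plays after seeing $Y$.

We choose positive integers $a_1<\cdots<a_n$ in turn. Given $a_1,\ldots,a_{j-1}$, there are finitely many histories $Y$ made of distinct elements of $\{a_1,\ldots,a_{j-1}\}$, including the empty one. For each of them, $P_Y\{\theta:\theta<a\}\to1$ as $a\to\infty$. We can therefore choose $a_j$, larger than all earlier choices, with $P_Y\{\theta:\theta<a_j\}\ge1-\delta$ for all these $Y$.

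Present $a_1,\ldots,a_n$ in uniformly random order. With probability $1/t$, the point $x_t$ is the largest entry of $X_t$. For each order in which this happens, say with $x_t=a_j$, the history $X_{t-1}$ consists of distinct elements of $\{a_1,\ldots,a_{j-1}\}$, so the learner pays $1$ with probability at least $1-\delta$. Hence $\E\,\ell(\theta_t,x_t)\ge(1-\delta)/t$. Summing over $t$ and using $\OPT(X_n)=0$ completes the proof.
\end{proof}

\end{document}
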